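# DEFORMATIONS OF LINEAR PROGRAMS THAT NEVER RELEASE A CONSTRAINT

Claude

*Autonomous unpublished manuscript*

The deformation method of concave programming maximizes $tf(x)-\phi(x)$ over the feasible region for increasing $t$, where the penalty $\phi$ is the squared distance from a starting point. This paper asks whether another penalty, chosen without knowledge of the objective, can ensure that for every linear $f$ a constraint which becomes binding stays binding. The answer is affirmative for every $n$-dimensional polytope and every interior starting point. The penalty can be taken strongly convex with a Lipschitz gradient, and the set of binding constraints then changes at most $n$ times. For nondegenerate polytopes an explicit analytic penalty works, and so does a polynomial.

Three examples mark the limits of these results. On a certain pyramid, no such penalty has a positive definite Hessian at the apex. On a nondegenerate polytope with $O(n^3)$ constraints, every quadratic penalty sends the path of some linear objective through $2^{n-1}$ vertices. On a certain curved tetrahedron, no continuously differentiable penalty works.

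## 1. Introduction

The subject of this paper is the parametric program

$$(Dt)\qquad \text{Maximize}_x\ \ t\,c\cdot x-\phi(x)\quad\text{subject to}\quad g(x)\ge 0$$

for $t\ge0$. Here $x$ and $c$ are $n$-vectors, and $g_1,\dots,g_m$ are concave and continuously differentiable. The feasible region $X$ is bounded and contains a point at which every $g_i$ is positive. The *penalty* $\phi$ is continuously differentiable near $X$ and strictly convex on $X$.

The optimal solution $x(t)$ is unique and continuous. Write $B(t)$ for the set of constraints binding at $x(t)$, and call $t$ a *point of change* if $B$ is not constant near $t$. We say that $\phi$ is *monotone* if, for every $c$,

$$B(t)\subset B(t')\quad\text{whenever}\quad 0\le t\le t'.$$

We ask which feasible regions have a monotone penalty.

The question comes from Geoffrion [8], who solves a concave program by deforming $-|x-x^0|^2$ into its objective. His Basic Parametric Procedure follows the Kuhn-Tucker equations of one set of constraints (Step 2) until that set fails, and then searches for a new set (Step 3). He proves that, for analytic data satisfying his regularity conditions, finitely many searches suffice. The squared distance serves only to supply a known initial solution, so there is much freedom in replacing it. A monotone penalty would use this freedom to remove the need ever to release a constraint.

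A second reason for the question is that $x(t)$ solves the linear program for all large $t$ when $X$ is a polytope [10]. Under a monotone penalty, every constraint met along the way is therefore known to bind at the final solution. In a transportation problem, a route that has fallen out of use never returns. A barrier function does not give this information, since its path meets no constraint at finite $t$; our definition of a penalty excludes barriers.

Earlier work takes a quadratic as given and asks when its path is well behaved. Cottle [4] studied monotone solutions of parametric linear complementarity problems, and Pang and Chandrasekaran [12] gave conditions under which parametric pivoting stops within $n$ steps. In general, parametric linear and quadratic programs can have exponentially many points of change [1, 7, 11].

The closest work is that of González-Sanz, Nutz and Riveros Valdevenito [9], whose term "monotone" we adopt. They characterize the polytopes on which $|x|^2$ is monotone. The essential requirement is that each face contain the point of its affine hull nearest the origin. They deduce that monotonicity, which computation had suggested for quadratically regularized optimal transport, fails for assignment polytopes of order five or more. We know of no earlier attempt to obtain monotonicity on a general polytope by choosing the penalty.

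Subsection 1.1 fixes notation and records an extension theorem. Section 2 constructs a monotone penalty for every polytope, and an analytic one for nondegenerate polytopes. Section 3 treats second derivatives, penalties of bounded degree, and nonlinear data. Our results concern the binding constraints only; we claim no bound on the work of following the path between points of change.

### 1.1 Preliminaries

Let $\mathcal S$ be the class of strongly convex functions on $E^n$ with a Lipschitz gradient. We shall use the following result [2].

**Theorem (Azagra-Mudarra):** *Let $h$ be a real function and $p$ a vector field on an arbitrary set $T\subset E^n$. Suppose that, for some $\lambda>0$,*

$$h(x')-h(x)-p(x)\cdot(x'-x)\ \ge\ \lambda\,|p(x')-p(x)|^2\qquad(x,x'\in T).$$

*Then $h$ extends to a convex function on $E^n$ whose gradient is Lipschitz and equals $p$ on $T$.*

For the rest of this subsection let $X$ be a polytope, with $g_i(x)=b_i-a_i\cdot x$. Faces are nonempty and include $X$. For a face $F$, write $\operatorname{ri}F$ and $\partial F$ for its relative interior and boundary, and $F^\perp$ for the space of vectors orthogonal to it. Let $\nu_F$ be the sum of the $a_i$ over the constraints that bind throughout $F$. Define

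$$\xi_F(y)=\text{the maximizer of } y\cdot x-\phi(x)\text{ on }F,$$

$$\Omega_F=\{y:\ \xi_F(y)\in\operatorname{ri}F\}=\nabla\phi(\operatorname{ri}F)+F^\perp .$$

Thus $x(t)=\xi_X(tc)$. Both $\xi_F$ and $\Omega_F$ depend only on the values of $\phi$ on $F$. Three elementary facts will be needed.

**(a)** *For each $y$, we have $\xi_X(y+K\nu_F)=\xi_F(y)$ for all large $K$.* In the Kuhn-Tucker conditions for $\xi_F(y)$, only the constraints binding throughout $F$ can have negative multipliers. Adding $K\nu_F$ to $y$ adds $K$ to each of these.

**(b)** *If $\phi\in\mathcal S$, then $\xi_F$ is Lipschitz, the closure of $\Omega_F$ is $\nabla\phi(F)+F^\perp$, and $\Omega_F$ is the interior of its closure.* The first assertion follows from strong convexity. The others hold because the gradient of the restriction of $\phi$ to the affine hull of $F$ is a homeomorphism onto the parallel subspace.

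**(c)** *Suppose $\nabla\phi$ is Lipschitz on $X$. Let $N$ be the union of the sets $\nabla\phi(G)+F^\perp$ over all faces $G\subset F$ with $\dim G\le\dim F-2$. Then almost every open ray from any given point misses $N$.* Indeed, $N$ is a finite union of Lipschitz images of polyhedra of dimension at most $n-2$, so any cone over $N$ has measure zero.

The plan is as follows. Monotonicity will be seen to mean that each $\Omega_F$ is star-shaped about the origin. The boundary of $\Omega_F$ is determined by $\nabla\phi$ on $\partial F$. We may steepen $\phi$ there in an outward direction without changing its values on $\partial F$, and doing so only strengthens the convexity inequality. The faces can therefore be corrected in order of dimension, each correction leaving the earlier ones intact.

## 2. A Basic Construction

### 2.1 Assumptions

Two conditions are used, separately or together.

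*Condition A:* The constraints are linear, so that $X$ is an $n$-dimensional polytope.

*Condition B:* At each point of $X$, the gradients of the binding constraints are linearly independent.

A polytope satisfying Condition B is called *nondegenerate*. The Basic Construction needs only Condition A. A polytope of lower dimension can be treated within its affine hull.

### 2.2 Statement of the Basic Construction

Let $\phi_0\in\mathcal S$ have its minimum at an interior point $x^0$ of $X$; an example is $|x-x^0|^2$. Let $Z$ be a finite subset of $X$ containing $x^0$.

*Stage 1:* Put $\phi=\phi_0$ and $k=0$.

*Stage 2:* Let $\Sigma$ be the union of the $k$-dimensional faces. For each such face $G$, form the gauge

$$\gamma_G(y)=\inf\{\lambda>0:\ y/\lambda\in\Omega_G\}.$$

Choose a constant $K>0$ and define

$$(1)\qquad p(x)=\nabla\phi(x)+K\,\bigl[1-\gamma_G(\nabla\phi(x))\bigr]\,\nu_G\qquad(x\in G).$$

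At points of $Z$ outside $\Sigma$, put $p=\nabla\phi$.

*Stage 3:* Replace $\phi$ by a function $\tilde\phi\in\mathcal S$ such that $\tilde\phi=\phi$ and $\nabla\tilde\phi=p$ on $\Sigma\cup Z$. If $k=n-1$, stop. Otherwise increase $k$ by one and repeat Stage 2.

**Theorem (Basic):** *Let Condition A hold, and let $K$ be sufficiently large at each pass through Stage 2. Then:*

*(i) Stage 3 can always be carried out.*

*(ii) The final function $\phi\in\mathcal S$ is a monotone penalty with minimizer $x^0$.*

*(iii) Given $\eta>0$, the set $Z$ can be chosen so that $|\phi-\phi_0|\le\eta$ on $X$.*

In particular, every transportation polytope has a strongly convex penalty with Lipschitz gradient under which the support of the solution shrinks monotonically for every cost matrix.

### 2.3 Theoretical Development

The first result extends the criterion of [9] from the squared norm to arbitrary penalties.

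**Theorem 1 (Criterion):** *Let Condition A hold. A penalty is monotone if and only if $x(0)$ is interior to $X$ and $\theta\,\Omega_F\subset\Omega_F$ for every face $F$ and every $\theta\in(0,1)$.*

*Proof:* Let $\phi$ be monotone. If $x$ is interior and $c=\nabla\phi(x)$, then $B(1)$ is empty, and hence so is $B(0)$. Next let $y\in\Omega_F$ and $c=y+K\nu_F$. For large $K$, fact (a) gives $x(\theta)=\xi_F(\theta y)$ and $x(1)=\xi_F(y)\in\operatorname{ri}F$. Since $B(\theta)\subset B(1)$, the point $x(\theta)$ also lies in $\operatorname{ri}F$. Thus $\theta y\in\Omega_F$.

Conversely, assume the stated properties and suppose that $\phi$ is not monotone. By continuity, for some $c$ there is a constraint $i$ that binds at a value $t_0$ but at no point of an interval $(t_0,t_1]$. Here $t_0>0$, because $x(0)$ is interior.

Choose a face $F$ such that $x(t)\in\operatorname{ri}F$ for a sequence of values $t$ decreasing to $t_0$. Then $x(t_0)\in F$, so $x(t_0)=\xi_F(t_0c)$. For the values in the sequence $tc\in\Omega_F$, and therefore $t_0c\in\Omega_F$. This places $x(t_0)$ in $\operatorname{ri}F$, where constraint $i$ is slack, a contradiction. ∎

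**Corollary 1.1:** *Let Condition A hold. A monotone penalty gives at most $n$ points of change for every $c$. Any penalty with a Lipschitz gradient and an interior minimizer gives at least $n$ for almost every $c$.*

*Proof:* Consider the face containing $x(t)$ in its relative interior. Under a monotone penalty its dimension falls at every point of change, which proves the first assertion.

For almost every $c$, the ray $\{tc:t>0\}$ misses $N$, and $c$ is interior to the normal cone of a vertex. The path then ends at that vertex. Suppose it has finitely many points of change, and lies in $\operatorname{ri}F$ just before one of them, $t'$. By continuity $t'c\in\nabla\phi(x(t'))+F^\perp$, so $x(t')$ is relatively interior to $F$ or to a facet of $F$. The face occupied just after $t'$ contains $x(t')$. The dimension thus goes from $n$ to $0$ while falling by at most one at each point of change. ∎

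The induction requires a property slightly stronger than that of Theorem 1. Call a face $F$ *good* if there is an $r>0$ such that

$$(2)\qquad (1-\theta)z+\theta y\in\Omega_F\quad\text{whenever}\quad |z|<r,\ \ y\in\Omega_F,\ \ 0\le\theta\le1 .$$

A vertex is always good, since then $\Omega_F=E^n$ and $\gamma_F=0$.

**Theorem 2 (Extension):** *Let Condition A hold, let $\phi\in\mathcal S$, and suppose that all $k$-dimensional faces are good, where $k<n$. Then for every $K>0$ the field $p$ is well defined and the function $\tilde\phi$ of Stage 3 exists.*

*Proof:* Let $G$ be a $k$-dimensional face. If $y/\lambda\in\Omega_G$ and $|h|<r\lambda'$, then (2) gives $(y+h)/(\lambda+\lambda')\in\Omega_G$. Hence

$$(3)\qquad \gamma_G(y+h)\le\gamma_G(y)+|h|/r .$$

Moreover, $\gamma_G$ is positively homogeneous and unchanged by translations in $G^\perp$, and $\Omega_G=\{\gamma_G<1\}$. By (b), the function

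$$\beta_G(x)=1-\gamma_G(\nabla\phi(x))$$

is therefore Lipschitz and nonnegative on $G$, and vanishes on $\partial G$. So the definitions (1) agree where faces meet.

We claim that $p$ is Lipschitz on $\Sigma\cup Z$. For $k=0$ this set is finite. For $k>0$, let $x\in G$ and $x'\in G'$, where $G'$ is another $k$-dimensional face. Some $g_j$ vanishes identically on $G'$ but not on $G$. Being affine and nonnegative on $G$, it is there at least a positive multiple of the distance to $\partial G$. Consequently

$$\beta_G(x)\le C_1\operatorname{dist}(x,\partial G)\le C_2\,g_j(x)\le C_3|x-x'|,$$

and the same bound holds for $\beta_{G'}(x')$. This proves the claim on $\Sigma$. Adjoining finitely many isolated points does not affect it.

Choose $\mu>0$ so that $\phi-\mu|x|^2$ is convex. Since $\nu_G\cdot(x'-x)\le0$ for $x\in G$ and $x'\in X$,

$$\phi(x')-\phi(x)-p(x)\cdot(x'-x)\ge\mu|x'-x|^2\qquad(x,x'\in\Sigma\cup Z).$$

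The function $\phi-\tfrac12\mu|x|^2$ and the field $p(x)-\mu x$ satisfy the same inequality with $\mu/2$ on the right. As that field is Lipschitz, the Azagra-Mudarra theorem applies. Adding $\tfrac12\mu|x|^2$ to the extension gives $\tilde\phi$. ∎

**Theorem 3 (Propagation):** *Under the hypotheses of Theorem 2, if $K$ is sufficiently large, then every $(k+1)$-dimensional face is good for $\tilde\phi$.*

*Proof:* Let $F$ be such a face. A tilde marks objects formed with $\tilde\phi$. No tilde is needed on $\xi_G$ or $\Omega_G$ for a facet $G$ of $F$, since $\tilde\phi=\phi$ on $G$. Choose $r$ so that (2) holds for all these facets. Fix $z$ with $|z|<r/2$, and write $y_\theta=(1-\theta)z+\theta y$.

We first examine a single facet $G$. Let $e$ be its outward unit normal within the affine hull of $F$. A short step from $\operatorname{ri}G$ in the direction $-e$ violates no constraint and slackens one that binds on $G$. Hence $e\cdot\nu_G>0$. For $y\in\Omega_G$ put

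$$U(y)=e\cdot\bigl[y-p(\xi_G(y))\bigr].$$

The vector in brackets is orthogonal to $G$, and the optimality conditions on $F$ show that

$$(4)\qquad \tilde\xi_F(y)\in G\quad\text{if and only if}\quad U(y)\ge0 .$$

Since $y-\nabla\phi(\xi_G(y))\in G^\perp$, formula (1) gives

$$U(y)=e\cdot y-w(y)-K(e\cdot\nu_G)\,[1-\gamma_G(y)],\qquad w(y)=e\cdot\nabla\phi(\xi_G(y)).$$

The function $w$ is bounded and Lipschitz. It depends only on the component of $y$ parallel to $G$, and this component is bounded on $\Omega_G$. So $|w(y_\theta)-\theta w(y)|$ is at most a constant times $1-\theta$. By (3), we also have $\gamma_G(y_\theta)\le\theta\gamma_G(y)+(1-\theta)/2$. Together these yield

$$U(y_\theta)-\theta U(y)\le(1-\theta)\bigl[C-\tfrac12K\,e\cdot\nu_G\bigr],$$

with $C$ independent of $K$, $z$, $y$ and $\theta$. Take $K$ so large that the bracket is negative for all of the finitely many pairs $G\subset F$. Then

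$$(5)\qquad U(y_\theta)<\theta\,U(y)\qquad(y\in\Omega_G,\ 0<\theta<1).$$

Now let $y\in\tilde\Omega_F$ be such that the open ray from $z$ through $y$ misses $\tilde N$. By (c), such points are dense in $\tilde\Omega_F$. Suppose that $y_\theta\notin\tilde\Omega_F$ for some $\theta\in(0,1)$, and take the largest such $\theta$.

By (b), $y_\theta\in\nabla\tilde\phi(x)+F^\perp$ for some $x\in\partial F$. Because the ray misses $\tilde N$, the point $x$ is relatively interior to a facet $G$. Thus $y_\theta\in\Omega_G$ and $U(y_\theta)=0$. For $\theta'$ slightly above $\theta$, the point $y_{\theta'}$ still lies in the open set $\Omega_G$. Applying (5) to $y_{\theta'}$ with the ratio $\theta/\theta'$, we obtain $U(y_{\theta'})>0$. By (4), $y_{\theta'}\notin\tilde\Omega_F$, contrary to the choice of $\theta$.

By density, the map $y\mapsto y_\theta$ carries the closure of $\tilde\Omega_F$ into itself for each $\theta\in(0,1]$. Being an open map, it carries the interior into the interior. Letting $\theta\to0$ shows that the open ball $|z|<r/2$ lies in the closure, and hence in the interior. By (b) this interior is $\tilde\Omega_F$, so (2) holds with $r/2$ in place of $r$. ∎

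*Proof (Basic Theorem):* Initially all vertices are good. Suppose all faces of dimension at most $k$ are good on entering Stage 2. Theorem 2 supplies $\tilde\phi$. These faces remain good, because the values of the penalty on them are unchanged, and Theorem 3 adds the faces of dimension $k+1$. This proves (i), and shows that every face is good at termination.

The gradient at the interior points of $Z$ is never altered, so $x^0$ remains the minimizer. Theorem 1, with $z=0$ in (2), now gives (ii).

For (iii), let $Z$ contain the vertices of a fine triangulation of $X$ and a fine net of interior points. By convexity, $\phi$ lies below the piecewise linear interpolant of $\phi_0$ on the triangulation, and above the tangent planes of $\phi_0$ at the points of the net. The interpolant and the maximum of these planes both converge uniformly to $\phi_0$ under refinement. ∎

*Remark:* If $\phi_0=|x-x^0|^2$, assertion (iii) implies that the old and new paths are within $\sqrt{2\eta}$ of each other for all $c$ and $t$. A monotone path may therefore pass close to many constraints that it never meets.

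### 2.4 An Analytic Penalty

For nondegenerate polytopes the construction can be replaced by a formula. Take $x^0$ as the origin and scale the constraints so that $g_j(x)=1-a_j\cdot x$. Under Conditions A and B, choose positive constants as follows.

- $R$ bounds $|a_j\cdot x|$ on $X$ for all $j$.
- $\delta$ is such that, for each $x\in X$, the $a_j$ with $g_j(x)<\delta$ are linearly independent. It exists by compactness.
- $\kappa$ is such that, whenever the $a_j$ $(j\in I)$ are independent and $i\in I$, some vector $w$ satisfies $a_i\cdot w=1$, $a_j\cdot w=0$ for the other $j\in I$, and $|a_j\cdot w|\le\kappa$ for all $j$.

The penalty below is a shifted logarithmic barrier, a function familiar from interior methods [5]. Here it is used with the original constraints still enforced.

**Theorem 4 (Nondegenerate Case):** *Let Conditions A and B hold, and let $0<\epsilon<\delta/(m\kappa R)$. Then*

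$$(6)\qquad \phi(x)=-\sum_{j=1}^m\Bigl[\log\bigl(g_j(x)+\epsilon\bigr)+\frac{a_j\cdot x}{1+\epsilon}\Bigr]$$

*is a monotone penalty with minimizer $x^0$. It is analytic near $X$ and has a positive definite Hessian. The multiplier of each constraint increases strictly from the moment that constraint becomes binding.*

*Proof:* Put $\sigma_j=g_j(x)+\epsilon$ and $r_j=a_j\cdot x/(1+\epsilon)$. Then

$$\nabla\phi=\sum_j r_ja_j/\sigma_j,\qquad H=\nabla^2\phi=\sum_j a_ja_j^T/\sigma_j^2 .$$

The gradient vanishes at the origin. Since $X$ is bounded, the $a_j$ span $E^n$ and $H$ is positive definite.

Fix $t'>0$ and let $S=B(t')$. By the implicit function theorem, the equations

$$(7)\qquad tc=\nabla\phi(x)+\sum_{i\in S}u_ia_i,\qquad g_i(x)=0\quad(i\in S)$$

have a differentiable solution near $t'$ that passes through the optimal solution and its multipliers. At $t'$ put $d=t\,dx/dt$ and $\lambda_i=t\,du_i/dt-u_i$. Differentiating (7) and eliminating $c$ gives

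$$(8)\qquad \nabla\phi-Hd=\sum_{i\in S}\lambda_ia_i,\qquad a_i\cdot d=0\quad(i\in S).$$

The vector $\nabla\phi-Hd$ equals $\sum_j\rho_ja_j/\sigma_j$, where $\rho_j=r_j-a_j\cdot d/\sigma_j$. Its inner product with $d$ vanishes, which says that $\rho\cdot(r-\rho)=0$. Hence

$$|\rho|\le|r|\le\sqrt m\,R/(1+\epsilon).$$

Let $i\in S$. Take the vector $w$ belonging to $i$ and to the set $I=\{j:g_j(x)<\delta\}$, which contains $S$. Since $\sigma_i=\epsilon$ and $\rho_i=1/(1+\epsilon)$, the inner product of (8) with $w$ gives

$$\lambda_i=\frac{\rho_i}{\epsilon}+\sum_{j\notin I}\frac{\rho_j\,a_j\cdot w}{\sigma_j}\ \ge\ \frac1{1+\epsilon}\Bigl(\frac1\epsilon-\frac{m\kappa R}{\delta}\Bigr)>0 .$$

Thus $du_i/dt>0$. Just above $t'$, the multipliers in (7) are positive and the constraints outside $S$ are still slack. The solution of (7) is therefore optimal there, and $B(t)=S$.

The set of values of $t$ at which a given constraint binds is closed and excludes $0$. We have shown that it contains an interval to the right of each of its points, so it is empty or a half-line. ∎

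**Corollary 4.1:** *Under Conditions A and B there is a monotone penalty with minimizer $x^0$ which is a convex polynomial and has a positive definite Hessian on $X$.*

*Proof:* Up to a constant, (6) is $\sum_j\psi(a_j\cdot x)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(s)=(1+\epsilon-s)^{-2}$. Replace $\psi''$ by the square of a polynomial uniformly close to $(1+\epsilon-s)^{-1}$ on $[-R,1]$. The numbers $\lambda_i$ determined by (8) depend continuously on $\nabla\phi$ and $H$. Their lower bound holds throughout the compact face on which $S$ binds, so they stay positive for a close enough approximation. ∎

For $0\le t\le T$, the program $(Dt)$ is the program $(P\alpha)$ of [8] with $f_1=Tc\cdot x-\phi$, $f_2=-\phi$ and $t=\alpha T$. Both of the last two penalties satisfy all four conditions of that paper. Its Step 3 is then executed at most $n$ times, and each time the set of all binding constraints succeeds as the first trial.

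## 3. Limits of the Construction

### 3.1 Second Derivatives

The Basic Theorem gives a Lipschitz gradient. For degenerate polytopes this cannot in general be improved to twice differentiability while keeping strong convexity.

Let $\Pi$ be the polygon with vertices $(\pm6,0)$, $(0,\pm6)$, $(\pm5,\pm2)$ and $(\pm2,\pm5)$. Let $X\subset E^3$ be the pyramid with base $\{1\}\times\Pi$ and apex at the origin.

**Theorem 5 (Smoothness):** *No monotone penalty on this pyramid is twice differentiable at the apex with a positive definite Hessian.*

*Proof:* Suppose that $\phi$ is such a penalty. Put $\pi=-\nabla\phi(0)$, and regard $H=\nabla^2\phi(0)$ as a bilinear form. Let $F$ be a triangular face with edge vectors $r=(1,w)$ and $r'=(1,w')$.

The vector $-\pi$ lies in the closure of $\Omega_F$. By Theorem 1 so does $-\theta\pi$ for $0<\theta<1$. Hence $x_\theta=\xi_F(-\theta\pi)$ satisfies $\nabla\phi(x_\theta)+\theta\pi\in F^\perp$, and $x_\theta\to0$ as $\theta\to1$. Expanding $\nabla\phi$ at the origin shows that $x_\theta/(1-\theta)$ tends to the vector $d$ in the plane of $F$ for which $Hd-\pi\in F^\perp$.

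This $d$ must be a nonnegative combination of $r$ and $r'$. By Cramer's rule its coefficients are positive multiples of $T(w,w')$ and $T(w',w)$, where

$$T(w,w')=(\pi\cdot r)\,H(r',r')-(\pi\cdot r')\,H(r,r').$$

Thus $T(w,w')\ge0$ for every ordered pair of adjacent vertices of $\Pi$.

Write $\pi=(\pi_0,\hat\pi)$ and $H(r,r')=H_0+h\cdot(w+w')+\hat H(w,w')$. We average $T(Ow,Ow')$ over the eight symmetries $O$ of the square, all of which preserve $\Pi$. Terms of odd degree cancel, and a product $(a\cdot Ow)(b\cdot Ow')$ has average $\tfrac12(a\cdot b)(w\cdot w')$. The result is

$$\tfrac12\bigl(\pi_0\operatorname{tr}\hat H-\hat\pi\cdot h\bigr)\ w'\cdot(w'-w).$$

For the adjacent vertices $w=(6,0)$ and $w'=(5,2)$, the last factor is $-1$. In the opposite order it is $6$. Both averages are nonnegative, so both are zero, and every term in them is zero.

It follows that $d=0$, and hence $\pi\in F^\perp$, for each of the eight corresponding faces. Their edge vectors span $E^3$, so $\pi=0$. But then $x(0)$ is the apex, contrary to Theorem 1. ∎

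### 3.2 Penalties of Bounded Degree

The degree in Corollary 4.1 must depend on the polytope. In particular, the squared distance cannot be repaired by a better choice of center and metric.

The proof uses a Klee-Minty cube with a large shadow [1, 6]. Black [3] has used squeezed cubes of this kind to defeat many simplex pivot rules at once. We place squeezed copies at enough points to control every polynomial of a given degree.

**Theorem 6 (Degree):** *Let $n,d\ge2$ and $D=\binom{n+d}{d}-1$. There is a nondegenerate polytope in $E^n$ with at most $2nD$ constraints on which every polynomial penalty of degree at most $d$ has a path, for some $c$, through at least $2^{n-1}$ vertices.*

For $d=2$ the number of constraints is at most $n^2(n+3)$.

*Proof:* Put $k=n-1$, and let $Q\subset E^k$ be the combinatorial cube

$$|y_1|\le1,\qquad |y_l|\le1+y_{l-1}/3\quad(l=2,\dots,k).$$

Its $2^k$ vertices have distinct last coordinates, all less than $3/2$ in absolute value. At each vertex $y_l^2=1+2y_{l-1}/3+y_{l-1}^2/9$. By induction, $y_k^2$ agrees at all vertices with one affine function $\Lambda(y)$. Each vertex $v$ is therefore the unique maximizer of $2v_ky_k-\Lambda(y)$ on $Q$. Writing $\mathbf e$ for the last unit vector, we conclude that

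$$(9)\qquad 2v_k\mathbf e-\nabla\Lambda\ \text{ is interior to the normal cone of $Q$ at $v$.}$$

Consider the strictly convex surface $x_n=\sum_{l<n}\exp x_l$. No nonconstant polynomial is constant on it. Hence the functionals $\phi\mapsto e\cdot\nabla\phi(z)$, with $z$ on the surface and $e$ tangent there, span the dual of the space of polynomials of degree at most $d$ modulo constants. Choose a basis, given by pairs $(z_j,e_j)$, $j=1,\dots,D$. After a small perturbation the $z_j$ are distinct.

Complete $e_j$ to a basis of the tangent directions at $z_j$ by vectors $e_{j1},\dots,e_{j,k-1}$. For small $\epsilon>0$, let $G_j$ be the image of $Q$ under

$$y\mapsto z_j+\epsilon L_jy,\qquad L_jy=y_ke_j+\epsilon\sum_{l<k}y_le_{jl}.$$

Let $s_j$ be an affine function vanishing on the tangent hyperplane at $z_j$ and positive on the other $G_l$. Write $G_j$ as the set where $s_j=0$ and $h_{ji}\ge0$ $(i=1,\dots,2k)$, with $h_{ji}$ affine.

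Define $X$ by the constraints $s_j\ge0$ and $h_{ji}+Ks_j\ge0$, together with those of a large simplex. Their number is $(2n-1)D+n+1\le2nD$. For large $K$, each $G_j$ is a facet of $X$, and exactly $n$ constraints bind at each of its vertices. A sufficiently small generic change of the constant terms makes $X$ nondegenerate. It leaves the normal cones of these vertices unchanged, and keeps $G_j$ within $O(\epsilon)$ of $z_j$.

Now let $\phi$ be a polynomial penalty of degree at most $d$. Scaling $\phi$ only rescales $t$, so we may assume that $\max_j|e_j\cdot\nabla\phi(z_j)|=1$. The coefficients of $\nabla\phi$ are then bounded independently of $\phi$ and $\epsilon$. For an index $j$ attaining the maximum,

$$L_j^T\nabla\phi(x)=\pm\mathbf e+O(\epsilon)\qquad(x\in G_j),$$

uniformly in $\phi$. Choose $c$ with $L_j^Tc=\pm\mathbf e-\nabla\Lambda/6$, using the same sign.

For a vertex $v$ of $Q$, the equation $\pm(t-1)=tv_k/3$ has a solution $t\in(2/3,2)$. At this value,

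$$L_j^T\bigl(tc-\nabla\phi(x)\bigr)=\tfrac t6\,(2v_k\mathbf e-\nabla\Lambda)+O(\epsilon)\qquad(x\in G_j).$$

If $\epsilon$ was chosen small enough, (9) shows that $\xi_{G_j}(tc)$ is the vertex corresponding to $v$. Finally, add a large multiple of $\nu_{G_j}$ to $c$. By (a), the path on $X$ then passes through all $2^k$ of these vertices. ∎

### 3.3 Nonlinear Constraints and Objectives

Condition A cannot be dropped, even in the presence of Condition B. Let $q(s,s')=(s+2s')^2+s'^2$, and define a region in $E^3$ by

$$g_1=x_1-q(x_2,x_3),\qquad g_2=x_2-q(x_3,x_1),\qquad g_3=x_3-q(x_1,x_2),$$

$$g_4=\epsilon-x_1-x_2-x_3 .$$

For small $\epsilon>0$ this is a slightly curved tetrahedron near the origin. Any three of the gradients are independent on it, and the four constraints never bind together, so Condition B holds.

**Theorem 7 (Curvature):** *This region has no monotone penalty.*

*Proof:* Suppose $\phi$ is monotone, and put $\pi(x)=-\nabla\phi(x)$. Let $M$ be the matrix of $q$, with rows $(1,2)$ and $(2,5)$. A hat will denote the last two components of a vector.

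Fix $i\in\{2,3\}$. Since $g_1,g_2,g_3$ are local coordinates, there are feasible points $x$ arbitrarily near the origin at which exactly constraints $1$ and $i$ bind. For such a point and large $u$, put $c=\nabla\phi(x)-u\nabla g_1(x)$. Then $x(1)=x$. The maximizer $z$ of this linear objective subject to $g_1\ge0$ alone is unique. It satisfies $g_1(z)=0$ and

$$\hat z=\hat x-\frac{M^{-1}\hat\pi(x)+2\pi_1(x)\,\hat x}{2\,(u+\pi_1(x))}.$$

Suppose that the component of $M^{-1}\hat\pi(0)$ belonging to $x_i$ is negative. Taking $x$ near the origin and then $u$ large, we find that $z$ satisfies constraints $2$, $3$ and $4$ strictly. It is thus the unique maximizer of the linear objective on $X$, and $x(t)\to z$ as $t\to\infty$. Constraint $i$ is released, which is impossible.

Hence $M^{-1}\hat\pi(0)\ge0$. At the origin this reads $5\pi_2\ge2\pi_3\ge4\pi_2$, so that $\pi_3\ge2\pi_2\ge0$. The same argument for the other two curved constraints gives $\pi_1\ge2\pi_3$ and $\pi_2\ge2\pi_1$. Therefore $\pi(0)=0$, and $x(0)$ is the origin. But $B(0)$ must be empty, as in the proof of Theorem 1. ∎

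*Remark:* Linearity of the objective is also needed. On a polytope with $n\ge2$, any penalty admits a boundary point $x$ and an interior point $x'$ with $\nabla\phi(x)\cdot(x'-x)>0$: move along an edge in a direction of increase, and then slightly inward. For large $T$ we have $[\nabla\phi(x')/T-\nabla\phi(x)]\cdot(x'-x)<0$. Some concave quadratic $f$ therefore has $\nabla f(x)=\nabla\phi(x)$ and $\nabla f(x')=\nabla\phi(x')/T$. With $f$ in place of $c\cdot x$, we get $x(1)=x$ and $x(T)=x'$.

A weaker property survives both kinds of nonlinearity. Its proof adapts the known estimate that slacks are nearly monotone along the central path [13].

**Theorem 8 (Concave Programs):** *Let Condition B hold, and let $g_j(x^0)>0$ for all $j$. There is a penalty with minimizer $x^0$ such that, for every differentiable concave objective $f$ in place of $c\cdot x$, the union of the sets $B(t)$ over all $t\ge0$ has at most $n$ elements.*

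*Proof:* Put $\phi=h-\sum_j\log(g_j+\epsilon)$, where

$$h(x)=|x-x^0|^2+\sum_j\frac{\nabla g_j(x^0)\cdot x}{g_j(x^0)+\epsilon}.$$

Then $\nabla\phi(x^0)=0$. Also $\nabla h(x)\cdot(x'-x)\le C$ for $x,x'\in X$, with $C$ independent of $\epsilon$.

Let $t\le t'$, $x=x(t)$ and $x'=x(t')$. The Kuhn-Tucker conditions give

$$t\nabla f(x)-\nabla h(x)+\sum_jy_j\nabla g_j(x)=0,$$

where $y_j$ is the multiplier of constraint $j$ plus $1/(g_j(x)+\epsilon)$. Thus $y_jg_j(x)\le1$ for all $j$, and $y_j\ge1/\epsilon$ for $j\in B(t)$.

Comparing the optimality of $x$ and $x'$ shows that $f(x')\ge f(x)$, and hence $\nabla f(x)\cdot(x'-x)\ge0$. By concavity of the constraints,

$$\sum_jy_jg_j(x')\le\sum_jy_jg_j(x)+\sum_jy_j\nabla g_j(x)\cdot(x'-x)\le m+C .$$

Every constraint that has been binding at or before $t'$ therefore has slack at most $(m+C)\epsilon$ at $x'$. If $\epsilon$ is small enough, Condition B and compactness allow at most $n$ constraints to have so little slack at any one point of $X$. Since $t'$ is arbitrary, the theorem follows. ∎

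We have not determined which degenerate polytopes have a twice differentiable, strongly convex monotone penalty; in particular, we do not know whether all assignment polytopes do. Nor have we characterized the curved regions that have a monotone penalty.
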